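# Policy Gradient in Continuous Time and Space without Smoothness or Ellipticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The policy gradient theorem of Jia and Zhou (2022) writes the gradient of the value function as the mean of a score-weighted temporal difference, assuming a value function of class $C^{1,2}$. We prove the theorem for Lipschitz data and a volatility that may be both controlled and degenerate, so that the value function need not be differentiable even once. The gradient exists at almost every initial state. The discretely sampled estimator has moments of all orders bounded uniformly in the time step, at every initial state. Its mean converges to the gradient under absolutely continuous initial laws, and from any single state along whose trajectories the value function has a continuous first derivative. An example shows that continuity cannot be weakened to existence of that derivative. The main tool is a time reversal of the sampled dynamics, which also bounds the bias of an inexact critic by first derivatives of its error.

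## 1 Introduction

An actor–critic algorithm improves a policy by correlating its random actions with the subsequent changes in a value function. For Markov decision processes this is justified by the policy gradient (PG) theorem of Sutton et al. (2000), which needs no regularity in the state. For diffusions, in the exploratory formulation of Wang et al. (2020), the corresponding result is Theorem 2 of Jia and Zhou (2022). Their formula contains no derivative of the value function $J$, but its derivation assumes $J\in C^{1,2}$ and differentiates the equation for $J$ in the policy parameter.

This assumption fails in ordinary problems. Noise often enters only some coordinates, and a kink in a payoff or in the dynamics then survives in $J$. The difficulty is greatest when actions affect the volatility, because the gradient then formally involves the Hessian of $J$.

Later work has refined the theorem in several ways. Independent actions cannot be drawn measurably at every instant (Szpruch et al., 2024; Bender and Thuan, 2024), so the formula has to be read as a limit over sampling grids. Jia et al. (2025) justify this limit for smooth data, with first-order bias and bounded variance. Zhao et al. (2023) give a version based on occupation measures. Hernandez et al. (2026) prove such a version for uniformly elliptic dynamics with twice differentiable averaged coefficients, and the mean-field theorem of Bayraktar et al. (2026) also uses twice differentiable values. Closest to our aim, Asero et al. (2026) develop q-learning for nonsmooth values. They allow discontinuous rewards, which we do not, but need an action-independent, locally uniformly elliptic volatility and keep the grid fixed.

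This paper dispenses with smoothness, ellipticity and action independence together. To our knowledge, no earlier PG theorem does so. We do assume Lipschitz continuity in the state, and Hölder continuity in time, of some data for which Jia and Zhou ask less. Section 4 shows that without the Lipschitz condition on the rewards there may be no gradient at all.

The proof draws on several known ideas:

- the forward–backward decomposition of Lyons and Zheng (1988), see also Föllmer et al. (1995);
- the comparison of forward and reversed path laws in fluctuation theorems (Crooks, 1999);
- commutator estimates for rough equations (DiPerna and Lions, 1989; Le Bris and Lions, 2008).

Randomizing the initial state to differentiate a Lipschitz flow goes back to Bouleau and Hirsch (1989), and Bahlali et al. (2007) use it for the maximum principle. The new step here is to reverse the action sampling together with the flow, at a cost that does not grow with the number of actions.

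Section 2 gives the setting and Section 3 the results. Section 4 contains counterexamples and Section 5 concludes. The proofs are in the Appendix.

## 2 Problem Formulation and Preliminaries

We write $\nabla$ for the gradient in the state $x\in\mathbb R^d$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. For $0<\delta\le1$, $f_\delta=f*\eta_\delta$ is the mollification of $f$ in $x$, where $\eta_\delta$ is a standard mollifier supported in the ball $B_\delta(0)$. The action set $\mathcal A$ is a Borel subset of a Euclidean space with a $\sigma$-finite measure $da$. The initial time is $0$; other initial times follow by a shift.

Let $\pi^\phi(a|t,x)>0$ be policy densities, with $\phi$ in an open ball. Put $\Delta=T/K$, $t_k=k\Delta$ and $X_k=X_{t_k}$. The *sampled* process draws $a_k\sim\pi^\phi(\cdot|t_k,X_k)$ using fresh randomness and follows
$$dX_s=b(s,X_s,a_k)\,ds+\sigma(s,X_s,a_k)\,dW_s,\qquad s\in[t_k,t_{k+1}).\tag{1}$$
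For such $s$ we write $\bar s=t_{k+1}$.

Let $h$ be the terminal reward and $\beta\ge0$ the discount rate. Let $R^\phi(t,x,a)$ be the running reward including any regularizer, for example $r-\gamma\log\pi^\phi$. Denote by $\tilde b,\Sigma,\tilde R$ the averages of $b,\sigma\sigma^\top,R^\phi$ under $\pi^\phi(\cdot|t,x)$, and put $\tilde\sigma=\Sigma^{1/2}$. The *exploratory* process and the value function are
$$d\tilde X_s=\tilde b(s,\tilde X_s)\,ds+\tilde\sigma(s,\tilde X_s)\,d\tilde W_s,$$
$$J(t,x;\phi)=\mathbb E_{t,x}\Big[\int_t^Te^{-\beta(s-t)}\tilde R(s,\tilde X_s)\,ds+e^{-\beta(T-t)}h(\tilde X_T)\Big].$$
The generators are $L^af=b\cdot\nabla f+\frac12\operatorname{tr}(\sigma\sigma^\top\nabla^2f)$ and $\tilde Lf=\int L^af\,\pi^\phi\,da$. We omit $\phi$ when it is fixed.

**Definition 1.** Fix $\alpha\in(0,1/2]$. A Borel function $f(t,x,a)$ is *tame* if, for some $C$ and $m$, $|f(t,x,a)|\le C(1+|x|+|a|)^m$ and
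$$|f(t,x,a)-f(s,y,a)|\le C(1+|x|+|y|+|a|)^m\big(|x-y|+|t-s|^\alpha\big).$$
For given $m$, the least such $C$ is $\|f\|$. If the last inequality is required only for $s=t$, then $f$ is *spatially tame*.

The following assumption is in force throughout.

**Assumption 1.** Uniformly in $\phi$:

1. The functions $b,\sigma,h$ are tame. Both $b$ and $\sigma$ are Lipschitz in $x$ uniformly in $(t,a)$, and $|b|+|\sigma|\le C(1+|x|+|a|)$.
2. The functions $\log\pi^\phi$ and $R^\phi$ are $C^1$ in $\phi$, and they and their $\phi$-gradients are tame. For every $p\ge1$, $\int|a|^p\pi^\phi(a|t,x)\,da\le C_p(1+|x|^p)$.
3. The functions $\tilde b$ and $\tilde\sigma$ are Lipschitz in $x$, uniformly in $t$.

Condition 3 holds if $b$, $\sigma$ and $\nabla\log\pi^\phi$ are bounded. It also holds if $b,\sigma$ are Lipschitz in $(x,a)$ and the policy is Gaussian with mean and standard deviation Lipschitz in $x$. In both cases $\Sigma=A^*A$ for a Lipschitz operator-valued $A$, and the map $A\mapsto(A^*A)^{1/2}$ is $\sqrt2$-Lipschitz in the Hilbert–Schmidt norm (Araki and Yamagami, 1981).

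We write $U\lesssim V$ if $U\le CV$, where $C$ may grow polynomially in the deterministic states and actions involved, or in the radius of a centered ball supporting the initial law. The constant may depend on $T$, the dimensions, the constants in Assumption 1, and exponents such as $p$ and $m$. It never depends on $K$, $\delta$ or $\phi$.

The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities give
$$\big\|\sup_s|X_s|\big\|_p+\max_k\|a_k\|_p\lesssim1,\qquad\|X_s-X_t\|_p\lesssim|s-t|^{1/2},$$
and the same for $\tilde X$. We use these bounds without comment.

**Lemma 1.** *The functions $\tilde b,\Sigma,\tilde R$ are $C^1$ in $\phi$, and they and their $\phi$-gradients are tame. The root $\tilde\sigma$ is $C^1$ in $\phi$, with $\partial_\phi\tilde\sigma$ jointly continuous and $|\partial_\phi\tilde\sigma|\lesssim1$. Moreover,*
$$|J(t,x;\phi)-J(s,y;\phi')|\lesssim|t-s|^{1/2}+|x-y|+|\phi-\phi'|.$$

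The matrix square root is $1/2$-Hölder. After halving $\alpha$, we may therefore assume that $\tilde\sigma$ is tame too.

## 3 Theoretical Foundation for Nonsmooth Values

### 3.1 Policy Evaluation

Let $T'\le T$, let $F(t,x)$ and $H(x)$ be tame with $\|F\|+\|H\|\le1$, and put
$$v(t,x)=\mathbb E_{t,x}\Big[\int_t^{T'}F(s,\tilde X_s)\,ds+H(\tilde X_{T'})\Big].$$
The function $v$ may have kinks, but its derivative in the directions of the noise is Hölder continuous. In the next two lemmas, $\kappa\in(0,\alpha]$ depends only on $\alpha$.

**Lemma 2.** *Put $\varepsilon_\delta(t)=\delta^\kappa+\mathbf 1\{t>T'-\sqrt\delta\}$.*

*(a) If $v(t,\cdot)$ is differentiable at $y,z\in B_\delta(x)$, then $|\tilde\sigma(t,x)(\nabla v(t,y)-\nabla v(t,z))|\lesssim\varepsilon_\delta(t)$.*

*(b) The function $v_\delta$ is locally Lipschitz in $t$, and $|(\partial_t+\tilde L)v_\delta+F|\lesssim\varepsilon_\delta(t)$ for a.e. $t$ and all $x$.*

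**Lemma 3.** *For the sampled process and every integer $j\ge1$,*
$$\Big|\mathbb E_x\Big[\int_0^{T'}F(s,X_s)\,ds+H(X_{T'})\Big]-v(0,x)\Big|\lesssim\Delta^\kappa,$$
$$\Big|\mathbb E_x\Big(\int_0^TF(s,X_s)\,ds\Big)^j-\mathbb E_x\Big(\int_0^TF(s,\tilde X_s)\,ds\Big)^j\Big|\lesssim\Delta^\kappa.$$

### 3.2 Policy Gradient

Let $S=\partial_\phi\log\pi^\phi$ be the score. A subscript $k$ on a function means evaluation at $(t_k,X_k,a_k)$. The estimator in Algorithm 1 of Jia and Zhou (2022), with critic $f(t,x)$ and no additional test function, is
$$\hat g_K[f]=\sum_{k<K}e^{-\beta t_k}\Big\{S_k\big[f_{k+1}-f_k+(R^\phi_k-\beta f_k)\Delta\big]+\partial_\phi R^\phi_k\,\Delta\Big\}.$$
We put $\hat g_K=\hat g_K[J]$. Its difficult part has the form
$$\Gamma_w[u]=\sum_{k<K}w_k\big[u(t_{k+1},X_{k+1})-u(t_{k+1},X_k)\big].$$
For Lipschitz $u$, a termwise bound on this sum has order $\sqrt K$. Our first theorem removes this growth.

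Write $\|Z\|_{[q]}=(\mathbb E\int_0^T|Z_s|^qds)^{1/q}$. Inside this norm, $\nabla u$ stands for $\nabla u(\bar s,X_s)$ and $\sigma$ for $\sigma(s,X_s,a_k)$.

**Theorem 1.** *Let the initial law $\mu$ have a bounded, compactly supported density $\rho$, and put $\mathcal H=1+\log^+\|\rho\|_\infty$.*

*(i) For every $s$ and every Borel set $G$ of Lebesgue measure $|G|<1$, we have $\mathbb P_\mu(X_s\in G)\lesssim\mathcal H/\log(1/|G|)$. The same holds for $\tilde X_s$. In particular, both laws are absolutely continuous.*

*(ii) For tame $w$, spatially tame $u(t,x)$ and $p\ge2$,*
$$\|\Gamma_w[u]\|_p\lesssim\|w\|\Big(\sqrt{\mathcal H}\,\|\sigma^\top\nabla u\|_{[4p]}+\|\nabla u\|_{[4p]}\Big).$$

Fix $\phi$, and consider two conditions on the initial state $x$.

- **(D)** For $ds\otimes\mathbb P_x$-a.e. $(s,\omega)$, the function $J(s,\cdot)$ is differentiable at $\tilde X_s$.
- **(C)** Condition (D) holds, and $\nabla J$, as a function on the set where it exists, is continuous at $(s,\tilde X_s)$ for a.e. $(s,\omega)$.

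**Theorem 2.** *Condition (D) holds for a.e. $x$. Wherever it holds, $J(0,x;\cdot)$ is differentiable at $\phi$; call its gradient $g(x)$. If (C) holds at $x$, then $g(y)\to g(x)$ as $y\to x$ through points satisfying (D).*

The following is our main result.

**Theorem 3.** *Under Assumption 1, for every $\phi$ and $1\le p<\infty$:*

*(i) There are $C,m$ such that $\sup_K\mathbb E_x|\hat g_K|^p\le C(1+|x|)^m$ for every $x$.*

*(ii) The functions $x\mapsto\mathbb E_x\hat g_K$ converge to $g$ in $L^p_{\rm loc}(\mathbb R^d)$. For every absolutely continuous law $\mu$ with finite moments of all orders,*
$$\partial_\phi\int J(0,x;\phi)\,\mu(dx)=\lim_{K\to\infty}\mathbb E_\mu\hat g_K.$$

*(iii) At every $x$ satisfying (C), $\partial_\phi J(0,x;\phi)=\lim_{K\to\infty}\mathbb E_x\hat g_K$.*

Parts (i) and (ii) impose no condition on $J$. Part (iii) applies to every $x$ as soon as $\nabla J$ exists and is continuous on $[0,T)\times\mathbb R^d$. It thus includes the case $J\in C^{1,2}$, while needing neither a Hessian nor a time derivative.

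### 3.3 Actor–Critic with an Inexact Critic

The score is conditionally centered, so the mean of $\hat g_K[f]-\hat g_K[J]$ equals that of $\Gamma_w[f-J]$ with $w=e^{-\beta t}S$. Theorem 1 with $p=2$ and Hölder's inequality give the following.

**Corollary 1.** *For $\mu$ as in Theorem 1 and every spatially tame critic $f$,*
$$\big|\mathbb E_\mu\hat g_K[f]-\mathbb E_\mu\hat g_K[J]\big|\lesssim\sqrt{\mathcal H}\,\|\nabla(f-J)\|_{[9]}.$$

The critic therefore needs an accurate first derivative only, even when the volatility is controlled. Piecewise linear critics such as ReLU networks are covered.

## 4 Counterexamples

Take $d=1$, $T=2$, $b=a$, $\sigma=0$, $R^\phi=0$ and $\beta=0$, with
$$\pi^\phi(\cdot|t,x)=\mathcal N\big(\theta(t)+\phi\chi(t),1\big).$$
Here $\theta$ is Hölder and vanishes on $[1,2]$, while $\chi\ge0$ is Lipschitz, vanishes on $[0,1]$ and has integral $1$. Then
$$J(0,x;\phi)=h(z+\phi),\qquad z=x+\int_0^1\theta(t)\,dt.$$

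If $h=|\cdot|$, the gradient fails to exist at one initial state. So the exceptional set in Theorem 2 is needed. If $h$ is a nowhere differentiable function that is Hölder of every order below $1$, the gradient exists nowhere. So the Lipschitz condition on rewards cannot be relaxed to a Hölder condition.

The next result shows that (C) cannot be replaced by (D) in Theorem 3(iii). It also shows that the convergence in Theorem 3(ii) need not hold almost everywhere.

**Proposition 1.** *For every $\alpha<1/2$ there are an $\alpha$-Hölder $\theta$ and a Lipschitz $h$ with the following property at $\phi=0$. On a set of initial states of positive measure, (D) holds and $g(x)=0$, but $\limsup_K\mathbb E_x\hat g_K\ge1$.*

## 5 Conclusion

The continuous-time PG formula remains valid for Lipschitz problems with degenerate, controlled volatility, and its estimator stays stable as the grid is refined. We obtain no rate for the bias, so the first-order rate of Jia et al. (2025) remains the sharper statement for smooth data. We also leave open whether the mean converges almost everywhere when the data are at least $1/2$-Hölder in time.

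## Appendix. Proofs of Statements

We take $\beta=0$. The general case follows on replacing $R^\phi,h,J$ by $e^{-\beta t}R^\phi,e^{-\beta T}h,e^{-\beta t}J$. This changes $\hat g_K$ by
$$\sum_ke^{-\beta t_k}S_k\big[(1-e^{-\beta\Delta})J_{k+1}-\beta\Delta J_k\big],$$
whose $L^p$ norm is $\lesssim\sqrt\Delta$ by Lemma 1. Vector-valued weights and estimators are treated one coordinate at a time.

### Proof of Lemma 1

For positive numbers,
$$|\pi-\pi'|\le(\pi+\pi')\,|\log\pi-\log\pi'|.\tag{2}$$
Hence averaging under $\pi^\phi$ preserves tameness, and preserves continuity in $\phi$ for uniformly tame families. Integrating $\partial_\phi\pi^\phi=S\pi^\phi$ along segments and using Fubini's theorem gives the first assertion.

Let a dot denote a partial derivative in $\phi$. Let $e_i$ be an orthonormal eigenbasis of $\Sigma$ with eigenvalues $\lambda_i$, and put $\lambda=\max(\lambda_i,\lambda_j)$. Two applications of Cauchy–Schwarz give
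$$|\dot\Sigma_{ij}|=\Big|\int S\,(\sigma^\top e_i)\cdot(\sigma^\top e_j)\,\pi\,da\Big|\le\lambda_i^{1/2}\lambda_j^{1/4}\Big(\int S^4|\sigma|^2\pi\,da\Big)^{1/4}\lesssim\lambda^{3/4}.$$
The derivative of $(\Sigma+\epsilon I)^{1/2}$ is jointly continuous. Its entries are $\dot\Sigma_{ij}/(\sqrt{\lambda_i+\epsilon}+\sqrt{\lambda_j+\epsilon})$, which are $\lesssim1$ in absolute value. For $\epsilon'<\epsilon$ the corresponding entries differ by at most
$$|\dot\Sigma_{ij}|\min(\lambda^{-1/2},2\sqrt\epsilon/\lambda)\lesssim\epsilon^{1/4},$$
and they vanish if $\lambda=0$. So these derivatives converge locally uniformly, which proves the assertion on $\tilde\sigma$.

The bound on $J$ now follows from synchronous coupling and the Markov property. The same argument shows that $v$ is tame. ∎

### Proof of Lemma 2

(a) Fix $t$, $x$ and a unit vector $e$. Put $A=\tilde\sigma(t,x)$ and $\varphi(r)=v(t,x+rAe)$. Let $\tau\le\min(1,T'-t)$ and $0\le r\le\sqrt\tau$.

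Start $\tilde X$ at $(t,x+rAe)$. Dropping the drift and freezing the volatility at $A$ changes $\tilde X_{t+\tau}$ by $\lesssim\tau^{1/2+\alpha}$ in $L^2$. Therefore
$$|\varphi(r)-\psi(r)|\lesssim\tau^{1/2+\alpha},\qquad\psi(r)=\mathbb E\,v\big(t+\tau,x+A(re+\tilde W_\tau)\big).$$
Placing one derivative on $v$ and one on the Gaussian density gives $|\psi''|\lesssim\tau^{-1/2}$.

For $r\le\min(1,T'-t)$, choose $\tau=r^{2/(1+\alpha)}\le r$. Then
$$|\varphi(r)-2\varphi(r/2)+\varphi(0)|\lesssim\tau^{1/2+\alpha}+r^2\tau^{-1/2}\lesssim r^{1+\alpha'},\qquad\alpha'=\frac{\alpha}{1+\alpha}.$$
Divide by $r$ and sum over $r,r/2,r/4,\dots$. At a point $x$ of differentiability this yields
$$\Big|\frac{v(t,x+r\tilde\sigma(t,x)e)-v(t,x)}r-e\cdot\tilde\sigma(t,x)\nabla v(t,x)\Big|\lesssim r^{\alpha'}.$$
The difference quotients at $y$ and $z$ differ by $\lesssim\delta/r$. Taking $r=\sqrt\delta$ and using the Lipschitz property of $\tilde\sigma$ proves (a) for $t\le T'-\sqrt\delta$, with any $\kappa\le\alpha'/2$. For later $t$, use $|\nabla v|\lesssim1$.

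(b) Mollify $\tilde b,\tilde\sigma,F,H$ in $x$. The resulting values $v^n$ are smooth in $x$ and solve their backward equations classically; this needs no ellipticity (Krylov, 1980, Sections 2.8–2.9). They converge to $v$ locally uniformly, with locally bounded gradients. The covariances converge together with their gradients in $L^1_{\rm loc}$. Hence $(\partial_t+\tilde L)v+F=0$ in distributions, where $\Sigma_{ij}\partial_{ij}v$ means $\partial_i(\Sigma_{ij}\partial_jv)-\partial_i\Sigma_{ij}\,\partial_jv$.

It follows that $v_\delta$ is locally Lipschitz in $t$. Up to an error $\lesssim\delta$, and suppressing $t$, the quantity $(\partial_t+\tilde L)v_\delta(x)+F(x)$ equals
$$\frac12\sum_{i,j}\int\partial_{y_i}\big[\eta_\delta(x-y)(\Sigma(y)-\Sigma(x))_{ij}\big]\,\partial_jv(y)\,dy.$$
With $N(y)=\tilde\sigma(y)-A$, we have $\Sigma(y)-\Sigma(x)=NA+AN+N^2$. The term $N^2$ contributes $\lesssim\delta$. The other two contribute equally, because the distributional Hessian is symmetric. Together they give
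$$\sum_{i,l}\int\partial_{y_i}\big[\eta_\delta(x-y)N_{il}(y)\big]\,(A\nabla v(y))_l\,dy.$$
The kernels have zero integral and bounded $L^1$ norm. By (a), the oscillation of $A\nabla v$ on $B_\delta(x)$ is $\lesssim\varepsilon_\delta(t)$. ∎

### Proof of Lemma 3

Itô's formula applies to $v_\delta$, as one sees by mollifying in time. By Lemma 2(b), the first error is, up to $\lesssim\delta^\kappa$,
$$\mathbb E_x\int_0^{T'}(L^{a_k}-\tilde L)v_\delta(s,X_s)\,ds.$$
On $[t_k,t_{k+1})$, freeze the coefficients at $(t_k,X_k)$ and the derivatives of $v_\delta$ at $(s,X_k)$. The frozen integrand has mean zero, and freezing costs $\lesssim\delta^{-2}\Delta^\alpha$. Take $\delta=K^{-\alpha/3}$ and decrease $\kappa$. The argument works from any initial grid time.

For the second estimate we use induction on $j$, over all initial grid times. The function $v_{j-1}(t,x)=\mathbb E_{t,x}(\int_t^TF(s,\tilde X_s)ds)^{j-1}$ is tame. With $F_s=F(s,X_s)$,
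$$\Big(\int_t^TF_s\,ds\Big)^j=j\int_t^TF_s\Big(\int_s^TF_r\,dr\Big)^{j-1}ds.$$
Move the inner lower limit to $\bar s$, condition at $\bar s$, and use the induction hypothesis. Then replace $v_{j-1}(\bar s,X_{\bar s})$ by $v_{j-1}(s,X_s)$. The total error in expectation is $\lesssim\Delta^\kappa$. Finally, apply the first estimate to $jFv_{j-1}$. ∎

### Proof of Theorem 1

*Step 1: Reduction to smooth coefficients.* For $\mathbf a\in\mathcal A^K$, let $X^{x,\mathbf a}$ solve (1) with these fixed actions. Under $\mathbb P_x$, the pair $(\mathbf a,W)$ has density
$$Z^x=\prod_{k<K}\pi(a_k|t_k,X^{x,\mathbf a}_k)\tag{3}$$
with respect to the product of $d\mathbf a$ and Wiener measure.

Approximate $b,\sigma$ by their mollifications. Then $X^{x,\mathbf a}$ converges uniformly in probability, and $Z^x$ converges in $L^1$ by Scheffé's lemma. Since all moments are uniformly bounded, (i) for open sets and (ii) for $u$ smooth in $x$ pass to the limit. Lemma 3 transfers (i) for open sets to $\tilde X$, and outer regularity extends it to Borel sets. Absolute continuity then gives (ii) for general $u$ by mollification.

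We may thus assume that $u,b,\sigma$ are smooth in $x$, and that all derivatives of $b,\sigma$ of positive order are bounded. The constants below use only parts 1 and 2 of Assumption 1.

For such coefficients, (1) with fixed actions generates a flow of diffeomorphisms of $\mathbb R^d$. The flow between two times depends only on the Brownian increments between them (Kunita, 1990, Section 4.6). If $\sigma_j$ are the columns of $\sigma$, its log-Jacobian is
$$\mathcal J=\sum_j\int_0^T\operatorname{div}\sigma_j\,dW^j+\int_0^T\Big(\operatorname{div}b-\frac12\sum_j\operatorname{tr}\big[(\nabla\sigma_j)^2\big]\Big)ds.$$
Along the sampled process, $\|\mathcal J\|_p\lesssim1$.

*Step 2: Reversal.* Let $f^k(x,a)$ be smooth in $x$, and put $\psi=\sigma^\top\nabla f^k$. With integrals over $[t_k,t_{k+1}]$, define
$$I_k^+=\int\psi\cdot dW,\qquad I_k^-=I_k^++\sum_j\int\sigma_j\cdot\nabla\psi_j\,ds,\qquad Q_k=\int|\psi|^2ds.$$
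With $\hat b=b-\frac12\sum_j(\sigma_j\cdot\nabla)\sigma_j$, Itô's formula reads
$$f^k(X_{k+1},a_k)-f^k(X_k,a_k)=\tfrac12I_k^++\tfrac12I_k^-+\int\hat b\cdot\nabla f^k\,ds.\tag{4}$$
For a probability density $\nu$, set
$$\Lambda_\nu=\log\frac{\rho(X_0)}{\nu(X_T)}-\mathcal J-\sum_k\log\frac{\pi(a_k|t_k,X_{k+1})}{\pi(a_k|t_k,X_k)}.$$
We claim that, whenever each $c_k$ is a Borel function of $(X_{k+1},a_k)$,
$$\mathbb E_\mu\exp\Big(\sum_kc_kI_k^--\frac12\sum_kc_k^2Q_k-\Lambda_\nu\Big)\le1.\tag{5}$$

Define a second law $\hat{\mathbb P}$ as follows. Let $W$ be Brownian, and draw $X_T\sim\nu$ independently. For $k=K-1,\dots,0$, draw $a_k\sim\pi(\cdot|t_k,X_{k+1})$ and obtain $X$ on $[t_k,t_{k+1}]$ by inverting the flow.

For fixed $(\mathbf a,W)$, change variables from $X_0$ to $X_T$, with Jacobian $e^{\mathcal J}$. By (3), every nonnegative functional $\Xi$ satisfies
$$\mathbb E_\mu[\Xi\,e^{-\Lambda_\nu}]=\hat{\mathbb E}\big[\Xi\,\mathbf 1\{\rho(X_0)>0\}\big]\le\hat{\mathbb E}\,\Xi.$$

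Take a partition $(s_i)$ refining the grid. For $[s_i,s_{i+1}]\subset[t_k,t_{k+1}]$, put $\zeta_i=c_k\psi(s_{i+1},X_{s_{i+1}},a_k)$. Under $\hat{\mathbb P}$, the increment $W_{s_{i+1}}-W_{s_i}$ is independent of the family formed by $(\zeta_l)_{l\ge i}$ and all later increments. Integrating out the increments from the earliest onward shows that
$$\Xi=\exp\sum_i\Big(\zeta_i\cdot(W_{s_{i+1}}-W_{s_i})-\tfrac12|\zeta_i|^2(s_{i+1}-s_i)\Big)$$
has $\hat{\mathbb E}\,\Xi=1$.

Under $\mathbb P_\mu$, right-endpoint sums converge in probability to the Itô integral plus the covariation. So, as the partition is refined, $\log\Xi\to\sum_k(c_kI_k^--\frac12c_k^2Q_k)$ in probability. Fatou's lemma gives (5).

*Step 3: The cost of reversal.* We use the fact that $\mathbb Ee^\xi\le1$ implies $\|\xi^+\|_p\le C_p$. Let $\nu_0$ be the standard Gaussian density. Put $\Lambda=\Lambda_{\nu_0}$ and $\Lambda'=\log(\rho(X_0)/\nu_0(X_T))$, so that $\|(\Lambda')^+\|_p\lesssim\mathcal H$.

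Choose for $f^k$ the mollification of $\log\pi(a|t_k,\cdot)$ at scale $1/K$. Write $O(1)$ for variables that are $\lesssim1$ in every $L^p$. The total mollification error is $O(1)$. So are $\sum I_k^+$, $\sum Q_k$ and the sum of the drift terms in (4). Therefore
$$\Lambda=\Lambda'-\tfrac12\sum_kI_k^-+O(1).$$
With $c_k=-1$, the exponent in (5) is then $\Lambda-2\Lambda'+O(1)$. Consequently
$$\|\Lambda^+\|_p\lesssim\mathcal H.\tag{6}$$

Next take $\nu=\mathbf 1_G/|G|$ and $c_k=0$. On $\{X_T\in G\}$ we have $\log(1/|G|)\le\Lambda^++(-\Lambda_\nu)^+$, because $\nu_0\le1$. Taking expectations proves (i) at time $T$. For time $s$, run the same argument on the grid truncated at $s$.

*Step 4: Proof of (ii).* Apply (5) with $\nu_0$ and $\pm\lambda c_k$, use (6), and optimize over $\lambda>0$. This gives
$$\Big\|\sum_kc_kI_k^-\Big\|_p\lesssim\sqrt{\mathcal H}\,\Big\|\sum_kc_k^2Q_k\Big\|_p^{1/2}.\tag{7}$$
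Now take $f^k=u(t_{k+1},\cdot)$. Use (7) with exponent $2p$ and deterministic signs $c_k$, and average over the signs. Khintchine's inequality yields
$$\Big\|\Big(\sum_k|I_k^-|^2\Big)^{1/2}\Big\|_{2p}\lesssim\sqrt{\mathcal H}\,\|\sigma^\top\nabla u\|_{[4p]}.\tag{8}$$
Put $w_k'=w(t_k,X_{k+1},a_k)$. By (4),
$$\Gamma_w[u]=\tfrac12\sum_kw_kI_k^++\tfrac12\sum_kw_k'I_k^-+\tfrac12\sum_k(w_k-w_k')I_k^-+\sum_kw_k\int\hat b\cdot\nabla u\,ds.$$
Bound the first sum by BDG and the second by (7). For the third, use Cauchy–Schwarz, (8) and $\|(\sum_k|w_k-w_k'|^2)^{1/2}\|_{2p}\lesssim\|w\|$. For the fourth, use $|\hat b|\le C(1+|x|+|a|)$. Hölder's inequality gives (ii). ∎

### Proof of Theorem 2

Take $\mu$ uniform on a ball. By Theorem 1(i) and Rademacher's theorem, $J(s,\cdot)$ is $\mathbb P_\mu$-a.s. differentiable at $\tilde X_s$ for each $s$. Fubini's theorem gives (D) for a.e. $x$.

Fix $x$ satisfying (D), and put $Y_s=\nabla J(s,\tilde X_s)$. By continuity of translations in $L^2(ds\otimes\mathbb P)$,
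$$\omega(\tau)=\int_0^{T-\tau}\|Y_{s+\tau}-Y_s\|_2\,ds\to0\qquad(\tau\to0).$$
Consider partitions $0=s_0<\dots<s_n=T$ with interior points $z,z+\tau,z+2\tau,\dots$. Averaging over $z\in(0,\tau)$, we can choose $z$ so that
$$\sum_{i=1}^{n-2}\tau\|Y_{s_{i+1}}-Y_{s_i}\|_2\le\omega(\tau),$$
and so that the property in (D), or in (C) if assumed, holds a.s. at every interior point.

Let $\phi'=\phi+\epsilon e$ with $|e|=1$ and $\epsilon\to0$. Under (D) take $y=x$; under (C) allow $y\to x$. Let $U$ solve the exploratory equation for $\phi'$ from $(0,y)$. Let $V^i$ solve the equation for $\phi$ from $(s_i,U_{s_i})$, with the same Brownian motion. By the Markov property, $J(0,y;\phi')-J(0,y;\phi)$ equals
$$\sum_i\mathbb E\Big[J(s_{i+1},U_{s_{i+1}})-J(s_{i+1},V^i_{s_{i+1}})+\int_{s_i}^{s_{i+1}}\big(\tilde R^{\phi'}(s,U_s)-\tilde R^\phi(s,V_s^i)\big)ds\Big].\tag{9}$$

On block $i$, the process $D^i=(U-V^i)/\epsilon$ is $O(\sqrt\tau)$ in every $L^p$, by Lemma 1 and Gronwall's inequality. The first and last blocks thus contribute $O(\epsilon\sqrt\tau)$.

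On the other blocks, split each coefficient difference into a change of parameter and a change of state. In $L^2$, this gives
$$D^i_{s_{i+1}}=\xi_ie+M_i+O(\tau^{3/2})+o(1),\qquad\xi_i=\int_{s_i}^{s_{i+1}}\partial_\phi\tilde b(s,\tilde X_s)\,ds+\partial_\phi\tilde\sigma(s,\tilde X_s)\,d\tilde W_s.$$
Here $M_i=\epsilon^{-1}\int(\tilde\sigma^\phi(s,U_s)-\tilde\sigma^\phi(s,V^i_s))\,d\tilde W_s$ is a martingale increment with $\|M_i\|_2\le C\tau$. The $o(1)$ is for a fixed partition and is uniform in $e$.

We also have
$$\epsilon^{-1}\big[J(s_{i+1},U_{s_{i+1}})-J(s_{i+1},V^i_{s_{i+1}})\big]-Y_{s_{i+1}}\cdot D^i_{s_{i+1}}\to0$$
in probability, and hence in $L^1$ by the moment bounds. Under (D), this holds because both arguments are within $O(\epsilon)$ of $\tilde X_{s_{i+1}}$ in $L^p$. Under (C), it holds because a locally Lipschitz function is strictly differentiable where its gradient is continuous.

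Finally, $|\mathbb E\,Y_{s_{i+1}}\cdot M_i|\le C\tau\|Y_{s_{i+1}}-Y_{s_i}\|_2$. Treat the running reward in (9) like the drift, and define
$$g^\tau=\sum_{i=1}^{n-2}\mathbb E\Big[\xi_i^\top Y_{s_{i+1}}+\int_{s_i}^{s_{i+1}}\partial_\phi\tilde R(s,\tilde X_s)\,ds\Big].$$
We obtain
$$\limsup\big|\epsilon^{-1}[J(0,y;\phi')-J(0,y;\phi)]-g^\tau\cdot e\big|\le C\big(\sqrt\tau+\omega(\tau)\big).$$
Hence $g^\tau$ is Cauchy as $\tau\to0$, and its limit is the gradient $g(x)$. Under (C), letting $\epsilon\to0$ before $y\to x$ gives $g(y)\to g(x)$. ∎

### Proof of Theorem 3

Let $p$ be even and write $\Gamma=\Gamma_S$. We prove (ii), then (iii), then (i).

*Step 1: Smooth critics.* We have
$$\hat g_K-\Gamma[J]=\sum_kS_k\big[J(t_{k+1},X_k)-J(t_k,X_k)\big]+\Delta\sum_k(S_kR^\phi_k+\partial_\phi R^\phi_k).\tag{10}$$
The first sum is a martingale with increments $\lesssim\sqrt\Delta$ in $L^p$. So (10) is $\lesssim1$ in $L^p$. By Lemma 3, its mean is $\mathbb E_x\int_0^T\partial_\phi\tilde R(s,\tilde X_s)\,ds+O(\Delta^\kappa)$.

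For tame $w$, put $L_wf=\int w\,L^af\,\pi\,da$. Then $\|L_wJ_\delta\|\le C\delta^{-2}\|w\|$. Under any policy of the family, and with an error measured in $L^p$,
$$\Gamma_w[J_\delta]=M+\int_0^TL_wJ_\delta(s,X_s)\,ds+O(\|w\|\delta^{-2}\Delta^\alpha),\tag{11}$$
where $M$ is centered and $\|M\|_p\lesssim\|w\|$. To see this, apply Itô's formula on each interval and let $M$ collect the stochastic integrals. Freeze the drift terms at $(t_k,X_k)$. Replacing them by their conditional means costs a martingale of size $\lesssim\|w\|\delta^{-1}\sqrt\Delta$, and leaves a Riemann sum for the integral in (11).

With $g_\delta(x)=\mathbb E_x\int_0^T(L_SJ_\delta+\partial_\phi\tilde R)(s,\tilde X_s)\,ds$, Lemma 3 now gives
$$\mathbb E_x\hat g_K=g_\delta(x)+\mathbb E_x\Gamma[J-J_\delta]+O(\delta^{-2}\Delta^\kappa).\tag{12}$$

*Step 2: Convergence in $L^p_{\rm loc}$.* Fix $\mu$ as in Theorem 1 and put $q=8p$. Let $|f|_*$ be the supremum of $(\mathbb E_\mu|f(X_s)|^q)^{1/q}$ over times, grids and policy parameters. By Theorem 1(i), $|f^n|_*\to0$ whenever $f^n\to0$ locally in measure under a common polynomial bound. The analogous statement holds for $\tilde X$, uniformly over its starting time.

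We first show that $t\mapsto\nabla J(t,\cdot)$ is left-continuous in $L^2_{\rm loc}$. Let $P_{t,s}$ be the transition operator of $\tilde X$. For smooth tame $f$, coupling and Cauchy–Schwarz give $|\nabla P_{t,s}f|^2\le CP_{t,s}|\nabla f|^2$ a.e. By mollification, absolute continuity and weak lower semicontinuity, every tame $f$ then satisfies
$$\int|\nabla P_{t,s}f|^2d\mu\le C\int P_{t,s}|\nabla f|^2d\mu.$$
Thus $\nabla P_{t,s}(f-f_\delta)\to0$ in $L^2(\mu)$ as $\delta\to0$, uniformly in $t$.

For fixed $\delta$, we have $\nabla P_{t,s}f_\delta\to\nabla f_\delta$ in $L^2(\mu)$ as $t\uparrow s$, since
$$\|\tilde X_s^{t,y}-\tilde X_s^{t,x}-(y-x)\|_2\le C\sqrt{s-t}\,|y-x|.$$
Take $f=J(s,\cdot)$. The running reward on $[t,s]$ contributes $\lesssim s-t$ to the gradient, and left-continuity follows.

A left-continuous map from an interval into a metric space has at most countably many discontinuities. So $|\nabla J(\bar s,\cdot)-\nabla J(s,\cdot)|_*\to0$ for a.e. $s$. By dominated convergence,
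$$\limsup_K\|\nabla(J-J_\delta)\|_{[q]}\le\varpi(\delta):=\Big(\int_0^T|\nabla(J-J_\delta)(s,\cdot)|_*^q\,ds\Big)^{1/q},$$
and $\varpi(\delta)\to0$ as $\delta\to0$. Theorem 1(ii), Jensen's inequality and (12) give
$$\limsup_K\|\mathbb E_\cdot\hat g_K-g_\delta\|_{L^p(\mu)}\le C_\mu\varpi(\delta).$$
Hence $g_\delta$ and $\mathbb E_\cdot\hat g_K$ converge in $L^p_{\rm loc}$ to a common limit $\bar g$.

*Step 3: Identification of the limit.* Fix $\delta$. Let $\epsilon=|\phi'-\phi|\to0$ and $\delta'=\epsilon^{2/\kappa}$. Apply Itô's formula to $J_{\delta'}$ along the exploratory process for $\phi'$. Lemma 2(b) gives
$$\int[J(0,x;\phi')-J(0,x;\phi)]\,d\mu=\mathbb E_\mu^{\phi'}\int_0^T\big[(\tilde L^{\phi'}-\tilde L^\phi)J_{\delta'}+\tilde R^{\phi'}-\tilde R^\phi\big]ds+O(\epsilon^2).\tag{13}$$
With $J_\delta$ in place of $J_{\delta'}$, the right side would be $(\phi'-\phi)\cdot\int g_\delta\,d\mu+o(\epsilon)$. It remains to bound the contribution of $u=J_{\delta'}-J_\delta$.

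Put $\ell=\log(\pi^\phi/\pi^{\phi'})$. Fix an integer $n\ge1+2/\kappa$ and let $w=-\sum_{j=1}^n\ell^j/j!$. Then $\|\ell\|+\|w\|\le C\epsilon$, and Taylor's formula gives
$$|\pi^{\phi'}-\pi^\phi-w\pi^{\phi'}|\le|\ell|^{n+1}(\pi^\phi+\pi^{\phi'}).$$
Since $|\nabla^2u|\lesssim1/\delta'$, the function $(\tilde L^{\phi'}-\tilde L^\phi)u$ differs by $\lesssim\epsilon^2$ from $L_wu$, formed with $\pi^{\phi'}$.

By (11) and Lemma 3,
$$\mathbb E_\mu^{\phi'}\int_0^TL_wu(s,\tilde X_s)\,ds=\lim_K\mathbb E_\mu^{\phi'}\Gamma_w[u].$$
Theorem 1(ii) bounds its absolute value by $C_\mu\epsilon(\varpi(\delta)+\varpi(\delta'))$. Let $\epsilon\to0$ and then $\delta\to0$ in (13). We get $\partial_\phi\int J\,d\mu=\int\bar g\,d\mu$.

By Theorem 2, Lemma 1 and dominated convergence, this derivative also equals $\int g\,d\mu$. Since $\mu$ was arbitrary, $\bar g=g$ a.e. This proves the first assertion of (ii). The second follows by dominated convergence once (i) is proved.

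*Step 4: From a point to a small ball.* Under either density $Z^x$ or $Z^y$ in (3), the processes $X^{x,\mathbf a}$ and $X^{y,\mathbf a}$ use the same adapted actions. They therefore differ by $\lesssim|x-y|$ in every $L^r$. Hence $\hat g_K$ and $\log Z$ each change by $\lesssim K|x-y|$ in $L^r$, while $\|\hat g_K\|_r\lesssim K$. By (2),
$$|\mathbb E_x\hat g_K^{\,j}-\mathbb E_y\hat g_K^{\,j}|\lesssim K^{j+1}|x-y|.$$
Let $K\ge2$, and let $\mu_K$ be uniform on the ball of radius $K^{-p-2}$ about $x$. Replacing $x$ by $\mu_K$ changes the first and $p$-th moments of $\hat g_K$ by $\lesssim1/K$. For this law, $\mathcal H\le C\log K$.

From now on $\delta=K^{-\kappa/(4p)}$. Consider the initial law $\mu_K$ and any grid with $K'\ge K$ steps. Let $u=J_{\delta'}-J_\delta$ with $0\le\delta'\le\delta$, where $\delta'=0$ means no mollification. Lemma 2(a) gives $|\tilde\sigma\nabla u|(t,\cdot)\lesssim\varepsilon_\delta(t)$ a.e.

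To pass from $\tilde\sigma$ to $\sigma$, put $A=\tilde\sigma(t_k,X_k)$ and $B=\sigma(t_k,X_k,a_k)$, and let $A^\dagger$ be the pseudoinverse of $A$. Since $\mathbb E[BB^\top|X_k]=A^2$, we have $B=AA^\dagger B$ a.s. and $\mathbb E|A^\dagger B|^2\le d$. Thus $\mathbb E|B^\top\nabla u|\le\sqrt d\,\|A\nabla u\|_2$.

Moving the arguments of $A$ to $(\bar s,X_s)$, and those of $B$ to $(s,X_s)$, gives
$$\mathbb E|\sigma(s,X_s,a_k)^\top\nabla u(\bar s,X_s)|\lesssim\varepsilon_\delta(\bar s)+K^{-\alpha}.$$
Integrate in $s$ and interpolate with the bounded higher moments. Then $\|\sigma^\top\nabla u\|_{[4p]}\lesssim K^{-c}$ for some $c>0$. By Theorem 1(ii), uniformly in $K'$ and $\delta'$,
$$\|\Gamma[u]\|_p\lesssim K^{-c}\sqrt{\log K}+\|\nabla u\|_{[4p]}\lesssim1.\tag{14}$$

*Step 5: Proof of (iii).* Let $K\to\infty$, with any choice of $K'\ge K$. By Lemma 3, the law of $X_s$ under $\mu_K$ converges weakly to that of $\tilde X_s$ under $\mathbb P_x$. Condition (C) and Skorokhod's representation then give $\nabla(J-J_\delta)(\bar s,X_s)\to0$ in probability, for a.e. $s$. By the moment bounds, $\|\nabla(J-J_\delta)\|_{[4p]}\to0$.

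By (12) and (14),
$$\sup_{K'\ge K}\Big|\mathbb E_{\mu_K}\hat g_{K'}-\int g_\delta\,d\mu_K\Big|\to0.$$
Compare $K'=K$ with $K'\to\infty$, using Steps 3 and 4. This gives $\mathbb E_x\hat g_K-\int g\,d\mu_K\to0$. By Theorem 2, $\int g\,d\mu_K\to g(x)$.

*Step 6: Proof of (i).* Replace $\sigma$ by $(\sigma,\epsilon I)$, with additional Brownian motions, and replace $h$ by $h_\epsilon$. Assumption 1 holds uniformly in $\epsilon\le1$, because $A\mapsto(A^2+\epsilon^2I)^{1/2}$ is $1$-Lipschitz on symmetric matrices in the Frobenius norm. As $\epsilon\to0$, the value functions converge locally uniformly. For fixed $K$, the moments of $\hat g_K$ then converge as in Step 1 of Theorem 1. It suffices to prove (i) for the modified model, with constants independent of $\epsilon$.

Let $v^n$ and $\tilde X^n$ be the value and state for mollified $\tilde b,\tilde\sigma,\tilde R$. For fixed $\epsilon$, these equations are uniformly elliptic, with locally uniformly Hölder coefficients and smooth terminal data. Local Schauder estimates therefore bound $\nabla^2v^n$ in a Hölder norm on compact subsets of $[0,T]\times\mathbb R^d$ (Ladyzhenskaya et al., 1968, Chapter IV). We use only the consequence that $\nabla^2J$ is continuous and $\nabla^2v^n\to\nabla^2J$ locally uniformly.

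Put $Y=\nabla v^n(s,\tilde X^n_s)$ and $\Theta=(\nabla^2v^n\,\tilde\sigma^n)(s,\tilde X_s^n)$. Differentiating the equation for $v^n$ shows that $dY=G\,ds+\Theta\,d\tilde W$, where
$$|G|\le C(|Y|+|\Theta|+|\nabla\tilde R^n|).$$
Since $\sup_s|Y_s|\lesssim1$ in every $L^r$, Itô's formula for $|Y|^2$, Young's inequality and BDG give $\|\int|\Theta|^2ds\|_r\lesssim1$. This is uniform in $n$ and $\epsilon$. By Fatou's lemma, it also holds for $(\nabla^2J\,\tilde\sigma)(s,\tilde X_s)$.

Since $\dot\Sigma=\dot{\tilde\sigma}\tilde\sigma+\tilde\sigma\dot{\tilde\sigma}$, Lemma 1 gives $|L_SJ|\lesssim1+|\nabla^2J\,\tilde\sigma|$. So, under $\mu_K$,
$$\Big\|\int_0^TL_SJ(s,\tilde X_s)\,ds\Big\|_p\lesssim1.\tag{15}$$

Now let $K'\to\infty$ in (14), with $\delta'>0$ fixed. By (11) and Lemma 3,
$$\Big\|\int_0^TL_S(J_{\delta'}-J_\delta)(s,\tilde X_s)\,ds\Big\|_p\lesssim1.$$
As $\delta'\to0$, the integral converges pathwise, because $\nabla^2J$ is continuous. By Fatou's lemma, (15) therefore also holds with $J_\delta$ in place of $J$.

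Lemma 3 transfers this bound to the sampled process with $K$ steps, since $\delta^{-2p}\Delta^\kappa\lesssim1$. Then (11) gives $\|\Gamma[J_\delta]\|_p\lesssim1$. Adding (14) with $\delta'=0$ and $K'=K$, and then (10), gives $\|\hat g_K\|_p\lesssim1$ under $\mu_K$. Step 4 transfers this to the initial state $x$. The case $K=1$ is immediate. ∎

### Proof of Proposition 1

The construction is modeled on the failure of tangential boundary convergence (Littlewood, 1927).

Fix $\alpha<\vartheta<1/2$. For $i\ge3$ choose integers $N_i$, and put $\lambda_i=N_i^{-\vartheta}$. Let $N_i$ grow so fast that the intervals $[N_i,2N_i]$ are disjoint, each contains distinct primes $n_{i,l}$ for $1\le l\le2^{i+1}$, and
$$\lambda_iN_i^\alpha\le4^{-i},\qquad2^iN_i^{-1/2}/\lambda_i\to0.$$
Put $c_{i,l}=l\,2^{-i-1}\lambda_i$ and, on $[0,1]$,
$$\theta(t)=\sum_{i,l}c_{i,l}\big(\cos(2\pi n_{i,l}t)-1\big).$$
This function is $\alpha$-Hölder, since $\sum c_{i,l}n_{i,l}^\alpha<\infty$, and $\theta(1)=0$. Let
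$$G=\bigcup_{i\ge3}\lambda_i\big(\mathbb Z+[0,2^{-i}]\big),\qquad h(y)=\int_0^y\mathbf 1_G.$$
Then $|G\cap[0,1]|\le1/2$. For a.e. $z\notin G$ we have $h'(z)=0$, so (D) holds and $g(x)=0$ at the corresponding $x$.

Take $K=2n_{i,l}$, so that $\Delta=1/n_{i,l}$. The primes are distinct, so the Riemann sum of $\theta$ on this grid exceeds its integral by exactly $c_{i,l}$. For $t_k\ge1$, it follows that $X_{k+1}\sim\mathcal N(z+c_{i,l},\,t_{k+1}\Delta)$. Also $J(t,\cdot)=h$ for $t\ge1$, and the score vanishes for $t\le1$. Gaussian integration by parts gives
$$\mathbb E_x\hat g_K=\sum_k\chi(t_k)\,\Delta\;\mathbb P_x(X_{k+1}\in G).$$

For every $z$ and $i$, some $l$ places $z+c_{i,l}$ in the middle half of an interval of $\lambda_i(\mathbb Z+[0,2^{-i}])$. Its distance from $G^c$ is then at least $2^{-i-2}\lambda_i$, while the standard deviations are at most $\sqrt{2/N_i}$. Along these grids the probabilities tend to $1$, uniformly over $t_k\ge1$. Hence $\mathbb E_x\hat g_K\to1$ along them. ∎
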